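# The $\mathcal H_2$-gap measures closed-loop instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the $\mathcal H_2$-gap $d$ between a strictly proper real rational plant and its model says about feedback. If a controller stabilizes the model with normalized coprime stability margin $b$, then the real parts of the unstable poles that it produces with the plant add up to at most $d^2/(2b^2)$. This bound is optimal for every model and controller with $b<1$. Our main result includes a converse. The worst instability caused by controllers of a given margin and arbitrary order, integrated over the squared margin, is equivalent to $d^2$. The constant in the upper bound is absolute and sharp. The constant in the lower bound depends only on the optimal margin of the model, and this dependence is sharp up to an absolute factor. No constant depends on the number of states, inputs or outputs, and $d$ need not be small.

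## 1 Introduction

Let a plant be given by a real, stabilizable and detectable system
$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
$$
with $m$ inputs, $p$ outputs and transfer function $G(s)=C(sI-A)^{-1}B$. Let $\widehat G$ be a model of the same kind, typically with far fewer states. Either system may be unstable. Breiten, Beattie and Gugercin [4] compare the two through their normalized left-coprime factors $G_F=[M,N]$ and $\widehat G_F=[\widehat M,\widehat N]$. They introduce the *$\mathcal H_2$-gap*
$$
d(G,\widehat G)=\|G_F-\widehat G_F\|_2
$$
and an interpolatory algorithm, gap-IRKA, that aims to make it small.

The corresponding $\mathcal H_\infty$-distances are valued for their meaning in closed loop. A controller $u=-Ky$ that stabilizes $\widehat G$ has the stability margin
$$
b(\widehat G,K)=\left\|\begin{bmatrix}I\\K\end{bmatrix}(I+\widehat GK)^{-1}[I,\widehat G]\right\|_\infty^{-1}\in(0,1].\tag{1}
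$$
We write $b_*$ for its supremum over $K$. Georgiou and Smith [8] showed that (1) is the radius of the largest open gap ball around $\widehat G$ that $K$ stabilizes. Vinnicombe [14] showed that, for $\beta<b_*$, all controllers of margin greater than $\beta$ stabilize $G$ exactly when the $\nu$-gap between $G$ and $\widehat G$ is at most $\beta$. See [2] for an extension of the $\nu$-gap to irrational plants.

A small $\mathcal H_2$-gap does not guarantee stability, because the error may be concentrated in a narrow frequency band. We ask whether it has a closed-loop meaning all the same. The answer is that it measures how unstable the loop can become. Define
$$
\eta(G,K)=2\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda,
$$
where $\lambda$ runs over the closed-loop poles with multiplicity. Thus $\eta/2$ is the topological entropy of the loop, that is, the growth rate of volumes in its unstable subspace. This is an established measure of instability [13]. It determines the signal-to-noise ratio needed for stabilization by state feedback over a noisy channel [3], and its worst case under parametric uncertainty has been studied through matrix inequalities [5].

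We consider the worst case over controllers designed for the model:
$$
\mathcal E(\beta)=\sup\{\eta(G,K):K\text{ stabilizes }\widehat G,\ b(\widehat G,K)\ge\beta\},\qquad
\mathcal I(G,\widehat G)=\int_0^1\mathcal E(\beta)\,2\beta\,d\beta .
$$
Here $K$ is real rational and proper, of any order, and $\sup\emptyset=0$. Vinnicombe's theorem describes the margins for which all these loops are stable. We are concerned with the size of $\mathcal E$ at the remaining margins, and we prove
$$
c(b_*)\,d(G,\widehat G)^2\le\mathcal I(G,\widehat G)\le2\pi\,d(G,\widehat G)^2,\tag{2}
$$
where
$$
c(b)=\frac{\tau}{1+8\log(1/\tau)},\qquad\tau=1-\sqrt{1-b^2}.
$$
To our knowledge, this is the first characterization of the $\mathcal H_2$-gap in terms of closed-loop poles.

The proofs draw on several known ideas. Lemma 2 is a form of the Bode–Jensen integral [7], and the scalar case of its consequence (5) is essentially the $\mathcal H_2$ limitation of Braslavsky, Middleton and Freudenberg [3]. Lemma 3 glues subharmonic functions along a sector, in the tradition of work on Paley's problem and on conjugate functions [10, 6, 11]. The phase averaging in Lemma 4 is modeled on Cartan's identity in value distribution theory. The auxiliary system in the proof of Theorem 2 is a rescaled dual Youla parameter [1].

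Section 2 collects the tools on coprime factors and integral formulae. Section 3 treats a single controller and then proves (2). Section 4 shows by explicit examples that $2\pi$ and the order of $c(b)$ are optimal. Section 5 concludes.

## 2 Coprime factors and closed-loop poles

Let $\mathbb C_+$ be the open right half-plane. We write $\mathcal{RH}_\infty$ for the proper real rational matrices without poles in $\overline{\mathbb C_+}$, and $\mathcal{RH}_2$ for the strictly proper ones among them. A *unit* is a square matrix in $\mathcal{RH}_\infty$ with inverse in $\mathcal{RH}_\infty$. Integrals in $\omega$ run over $\mathbb R$, with transfer functions evaluated at $i\omega$. We use the normalization
$$
\|\Phi\|_2^2=\frac1{2\pi}\int\|\Phi\|_F^2\,d\omega,
$$
which is the one in the pole-residue formulae of [4]. Singular values are denoted by $\sigma_j$, and $J=[I_p,0]\in\mathbb R^{p\times(p+m)}$.

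Let $P$ be the stabilizing solution of $AP+PA^T-PC^TCP+BB^T=0$ and put $F=PC^T$. Then $G=M^{-1}N$ with
$$
G_F=[M,N]=J+C(sI-A+FC)^{-1}[-F,B].
$$
We use the following standard facts; see [9, 12, 16].

**(a)** We have $G_FG_F^*=I$ on $i\mathbb R$, and $G_F$ has full row rank on $\overline{\mathbb C_+}$. Conversely, let $L=[L_1,L_2]\in\mathcal{RH}_\infty$ have full row rank on $\overline{\mathbb C_+}$ and $L(\infty)=J$. Then $H=L_1^{-1}L_2$ is strictly proper, and $H_F=YL$ for a unit $Y$ with $Y(\infty)=I$.

**(b)** A normalized right-coprime factorization $\widehat G=\widehat N_r\widehat M_r^{-1}$ gives $\widehat R=\begin{bmatrix}-\widehat N_r\\ \widehat M_r\end{bmatrix}\in\mathcal{RH}_\infty$ with a left inverse $\widehat R^\ell\in\mathcal{RH}_\infty$. It satisfies $\widehat G_F\widehat R=0$, and $[\widehat G_F^*,\widehat R]$ is unitary on $i\mathbb R$.

**(c)** The controllers that stabilize $\widehat G$ correspond bijectively to the solutions $T=\begin{bmatrix}T_1\\T_2\end{bmatrix}\in\mathcal{RH}_\infty$ of $\widehat G_FT=I$, through $K=T_2T_1^{-1}$. Moreover, $b(\widehat G,K)=1/\|T\|_\infty$. The poles in $\overline{\mathbb C_+}$ of the loop formed by $G$ and $K$ are the zeros of $\det(G_FT)$ there, with multiplicity.

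For a square stable rational $X$ with $X(\infty)=I$, let $\eta[X]$ be twice the sum of the real parts of the zeros of $\det X$ in $\mathbb C_+$. Multiplying $X$ by a unit does not change these zeros. By (c),
$$
\eta(G,K)=\eta[G_FT]=\eta[I+(G_F-\widehat G_F)T].\tag{3}
$$

Each stabilizing controller provides coordinates in which $\widehat G$ becomes the zero system. The first lemma bounds their distortion.

**Lemma 1.** *Let $K$ stabilize $\widehat G$ with margin $b$, let $T$ be as in (c), and put $q=\sqrt{1-b^2}$. Then $V=[T,b^{-1}\widehat R]$ is a unit with $\widehat G_FV=J$, and $U=V^{-1}$ satisfies $\|UU^*-I\|\le q$ on $i\mathbb R$.*

*Proof.* Multiplication shows that
$$
U=\begin{bmatrix}\widehat G_F\\ b\,\widehat R^\ell(I-T\widehat G_F)\end{bmatrix}
$$
satisfies $UV=I$. On $i\mathbb R$, put $Q=b\widehat R^*T$. Then $T=\widehat G_F^*+b^{-1}\widehat RQ$, so $T^*T=I+b^{-2}Q^*Q$ and $\|Q\|\le q$. Furthermore,
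$$
U=\begin{bmatrix}I&0\\-Q&bI\end{bmatrix}\begin{bmatrix}\widehat G_F\\\widehat R^*\end{bmatrix},\qquad
UU^*-I=\begin{bmatrix}0&-Q^*\\-Q&QQ^*-q^2I\end{bmatrix}.
$$
A singular value decomposition of $Q$ splits the last matrix into scalars $0$ or $-q^2$ and $2\times2$ blocks. Each block has characteristic polynomial $\chi(\lambda)=\lambda^2+(q^2-x^2)\lambda-x^2$ for some $x\in[0,q]$. For $x=0$ the roots are $0$ and $-q^2$. For $x>0$ we have $\chi(0)<0$ and $\chi(\pm q)=(q^2-x^2)(1\pm q)\ge0$. Hence all eigenvalues lie in $[-q,q]$. ∎

**Lemma 2.** *Let $\Phi$ be a square, stable, strictly proper rational matrix, possibly with complex coefficients. Then*
$$
\eta[I+\Phi]=\frac1\pi\int\Big(\log|\det(I+\Phi)|-\operatorname{Re}\operatorname{tr}\Phi\Big)\,d\omega.\tag{4}
$$

*Proof.* The integrand is $O(\omega^{-2})$ and has at most logarithmic singularities, so we may evaluate the integral as a symmetric limit. Write $\det(I+\Phi)=\prod_k(s-z_k)/(s-w_k)$ with $\operatorname{Re}w_k<0$. The logarithm integrates to $\pi\sum_k(|\operatorname{Re}z_k|+\operatorname{Re}w_k)$. Expansion at infinity gives $\operatorname{tr}\Phi=s^{-1}\sum_k(w_k-z_k)+O(s^{-2})$. Closing the contour in $\mathbb C_+$ shows that $\operatorname{tr}\Phi$ integrates to $\pi\sum_k(w_k-z_k)$. The right side of (4) is therefore $\sum_k(|\operatorname{Re}z_k|+\operatorname{Re}z_k)$. ∎

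We need three consequences. If $x_j(\omega)$ are the eigenvalues of $(I+\Phi)(I+\Phi)^*$, then (4) can be rewritten as
$$
\|\Phi\|_2^2=\eta[I+\Phi]+\frac1{2\pi}\int\sum_j(x_j-1-\log x_j)\,d\omega\ \ge\ \eta[I+\Phi].\tag{5}
$$

Next, let $Y$ be a unit with $Y(\infty)=I$ and $YY^*\succeq(1-q)I$ on $i\mathbb R$, where $0\le q<1$. Since $\eta[Y]=0$ and $x-1-\log x=(x-1)^2\int_0^1\frac{t\,dt}{1+t(x-1)}$, the identity in (5) gives
$$
\|Y-I\|_2^2\le\kappa(q)\,\|YY^*-I\|_2^2,\qquad\kappa(q)=\int_0^1\frac{t\,dt}{1-qt}.\tag{6}
$$
Note that $q^2\kappa(q)=-\log(1-q)-q$.

Finally, let $H$ be strictly proper with $H_F=[M_H,N_H]$. On $i\mathbb R$ we have $\|H_F-J\|_F^2=-2\operatorname{Re}\operatorname{tr}(M_H-I)$ and $|\det M_H|^{-2}=\det(I+HH^*)$. Applying (4) to $M_H-I$ yields
$$
d(H,0)^2=\eta(H,0)+\frac1{2\pi}\int\sum_j\log\big(1+\sigma_j(H)^2\big)\,d\omega.\tag{7}
$$

## 3 Closed-loop instability and the $\mathcal H_2$-gap

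We first find the exact worst case for one controller. We then prove an upper and a lower estimate for families of controllers and combine them to obtain (2).

### 3.1 A single controller

**Theorem 1.** *Let $K$ stabilize $\widehat G$ with margin $b$. Every strictly proper real rational plant $G$ satisfies*
$$
\eta(G,K)\le b^{-2}\,d(G,\widehat G)^2.\tag{8}
$$
*Suppose that $b<1$, and let $\Sigma\subset\mathbb C_+$ be a finite set containing no pole of $\widehat G$. Then there are such plants $G_k\ne\widehat G$, with $G_k=\widehat G$ and $G_k'=\widehat G'$ on $\Sigma$, for which*
$$
d(G_k,\widehat G)\to0\qquad\text{and}\qquad\frac{\eta(G_k,K)}{d(G_k,\widehat G)^2}\to b^{-2}.
$$

*Proof.* Inequality (8) follows from (3), (5) and $\|T\|_\infty=1/b$.

For the second assertion we may assume that $\Sigma$ is closed under conjugation. Fix $\omega_0>0$ with $\gamma:=\|T(i\omega_0)\|>1$. Such values $\gamma$ come arbitrarily close to $1/b$. It therefore suffices to construct, for small $a>0$, interpolating plants $G$ with
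$$
\eta(G,K)\ge4a,\qquad d(G,\widehat G)^2=4a\gamma^{-2}+o(a).\tag{9}
$$

*Placing two poles.* Choose a unit vector $x$ with $\|T(i\omega_0)x\|=\gamma$. Put $z=a+i\omega_0$ and $y=T(z)x/\|T(z)x\|$. As $a\to0$, the vector $y$ tends to a unit vector $y_0$ with $\widehat G_F(i\omega_0)y_0=x/\gamma$.

Let $S=[y,\bar y]$ and $\Lambda=\operatorname{diag}(z,\bar z)$, and let $\Pi$ solve $\Lambda^*\Pi+\Pi\Lambda=S^*S$. Then $\Pi=(2a)^{-1}I+O(1)$, so we can define
$$
\Theta(s)=I-S\Pi^{-1}(sI+\Lambda^*)^{-1}S^*.
$$
This function is stable. It is real because conjugation only exchanges the two indices. The equation for $\Pi$ gives $\Theta\Theta^*=I$ on $i\mathbb R$, and its first column gives $\Theta(z)y=0$. Since $\Pi^{-1}=2aI+O(a^2)$,
$$
\Theta=I-\frac{2a}{s+\bar z}\,yy^*-\frac{2a}{s+z}\,\bar yy^T+\Xi,\qquad\|\Xi\|_\infty=O(a),\quad\|\Xi\|_2=O(a^{3/2}).\tag{10}
$$

Put $L=\widehat G_F\Theta$. Then $LL^*=I$ on $i\mathbb R$ and $L(z)T(z)x=0$. Thus $\det(LT)$ vanishes at $z$ and $\bar z$, and $\eta[LT]\ge4a$. The first fraction in (10) contributes to $\|L-\widehat G_F\|_2^2$ the amount
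$$
\frac1{2\pi}\int\frac{4a^2}{a^2+(\omega-\omega_0)^2}\,\|\widehat G_F\,y\|^2\,d\omega=2a\gamma^{-2}+o(a).
$$
The second contributes the same, and their cross term is $O(a^2\log(1/a))$. Hence
$$
\|L-\widehat G_F\|_2^2=4a\gamma^{-2}+o(a).
$$

*Restoring interpolation.* The values and first derivatives of $L\widehat R=\widehat G_F(\Theta-I)\widehat R$ on $\Sigma$ are $O(a)$. Hermite interpolation with the fixed denominator $(s+1)^{2|\Sigma|}$ gives $\Psi\in\mathcal{RH}_2$ with these data and with $\|\Psi\|_2+\|\Psi\|_\infty=O(a)$. With $U$ from Lemma 1, put
$$
\widetilde L=L-[0,b^{-1}\Psi]\,U.
$$
Then $\widetilde L(\infty)=J$ and $\widetilde LT=LT$, while $\widetilde L\widehat R=L\widehat R-\Psi$ vanishes to second order on $\Sigma$.

*Coprimeness.* We claim that $\widetilde L$ has full row rank on $\overline{\mathbb C_+}$ for small $a$. Otherwise there are $a_k\to0$ and points $s_k\to s_0\in\overline{\mathbb C_+}\cup\{\infty\}$ at which the rank drops.

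If $s_0\ne\pm i\omega_0$, then (10) gives $\widetilde L(s_k)\to\widehat G_F(s_0)$, which has full row rank. By symmetry, it remains to consider $s_0=i\omega_0$. Along a subsequence, $\widetilde L(s_k)$ then tends to $\widehat G_F(i\omega_0)(I-\phi\,y_0y_0^*)$ for some $\phi\in\mathbb C$. If $w^*\ne0$ annihilates this matrix, then $\widehat G_F(i\omega_0)^*w$ is a nonzero multiple of $y_0$. Since $\widehat G_F(i\omega_0)^*$ is an isometry, this forces $\|\widehat G_F(i\omega_0)y_0\|=1$, contrary to $\gamma>1$. In each case a limit of rank-deficient matrices would have full row rank, which proves the claim.

*Normalization.* By (a), $\widetilde L=YG_F$ for a strictly proper $G$ and a unit $Y$ with $Y(\infty)=I$. The function $YY^*-I=\widetilde L\widetilde L^*-LL^*$ is $O(a)$ in both $L_2(i\mathbb R)$ and $L_\infty(i\mathbb R)$. So (6) gives $\|Y-I\|_2=O(a)$, and hence $\|G_F-L\|_2=O(a)$. Since $\eta(G,K)=\eta[LT]$, we obtain (9).

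Finally, $\widetilde L\widehat R=\widetilde L_1(G-\widehat G)\widehat M_r$, where $\widetilde L_1$ is the first block of $\widetilde L$. On $\Sigma$, both $\widehat M_r$ and $\widehat M=\lim_{a\to0}\widetilde L_1$ are invertible. Thus $G-\widehat G$ vanishes to second order on $\Sigma$ for small $a$. ∎

The margin (1) therefore governs $\mathcal H_2$-gap uncertainty as well as gap uncertainty. One may take for $\Sigma$ the mirrored poles of $\widehat G_F$, provided that none of them is a pole of $\widehat G$. In that case, the interpolation conditions that gap-IRKA enforces at convergence do not improve the constant in (8).

**Remark 1.** A shift turns (8) into a stability test. For $\rho>0$ write $G_\rho(s)=G(s-\rho)$, and likewise for $\widehat G$ and $K$, using minimal realizations. Suppose that $K_\rho$ stabilizes $\widehat G_\rho$ with margin $b$ and that $d(G_\rho,\widehat G_\rho)<b\sqrt{2\rho}$. Then all poles of the shifted loop have real part less than $\rho$, so $K$ stabilizes $G$.

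### 3.2 A quantitative small-gain estimate

Theorem 1 gives $\mathcal E(\beta)\le d(G,\widehat G)^2/\beta^2$, which does not even show that $\mathcal I$ is finite. We need an estimate that gives less weight to frequencies at which the loop gain is small.

**Lemma 3.** *Let $\Phi\in\mathcal{RH}_2$ be square and let $\alpha>2$. Then*
$$
\eta[I+\Phi]\le\frac1\pi\int\sum_j\log\big(1+\sigma_j(\Phi)^\alpha\big)\,d\omega.
$$

*Proof.* Define
$$
v(z)=\begin{cases}\log|1-z^\alpha|,&|\arg z|<\pi/\alpha,\\ \log(1+|z|^\alpha),&\text{otherwise.}\end{cases}
$$
On the rays $\arg z=\pm\pi/\alpha$ the two expressions agree and have zero angular derivative. Also $v(z)=O(|z|^\alpha)$ at the origin. Thus $v$ is $C^1$ away from $z=1$, and its distributional Laplacian is $2\pi\mu$, where $\mu=\delta_1+\mu_0$ and
$$
d\mu_0(te^{i\vartheta})=\frac{\alpha^2t^{\alpha-1}}{2\pi(1+t^\alpha)^2}\,dt\,d\vartheta,\qquad t>0,\quad\frac\pi\alpha<\vartheta<2\pi-\frac\pi\alpha.
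$$
The measure $\mu$ is positive and finite, and $\int|w|^{-2}d\mu<\infty$. Moreover,
$$
\int\frac{d\mu(w)}w=1-\frac{\sin(\pi/\alpha)}\pi\int_0^\infty\frac{\alpha^2t^{\alpha-2}}{(1+t^\alpha)^2}\,dt=0,
$$
because the last integral equals $\alpha\,\Gamma(1-1/\alpha)\Gamma(1+1/\alpha)=\pi/\sin(\pi/\alpha)$.

The difference $\int\log|1-z/w|\,d\mu(w)-v(z)$ extends to a harmonic function on $\mathbb C$. It vanishes at $0$ and is bounded above by $O(\log|z|)$ at infinity. By Liouville's theorem it is zero. Consequently,
$$
v(z)=\int e(z/w)\,d\mu(w),\qquad e(\zeta):=\log|1-\zeta|+\operatorname{Re}\zeta\le\tfrac12|\zeta|^2.
$$

Let $\lambda_j(\omega)$ be the eigenvalues of $-\Phi(i\omega)$. For every $w\ne0$, Lemma 2 gives
$$
0\le\eta[I+\Phi/w]=\frac1\pi\int\sum_je(\lambda_j/w)\,d\omega.
$$
We integrate against $\mu$, which has a unit mass at $w=1$. The integrals may be interchanged, since the integrand has the integrable majorant $\|\Phi\|_F^2/(2|w|^2)$. This yields
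$$
\eta[I+\Phi]\le\frac1\pi\int\sum_jv(\lambda_j)\,d\omega\le\frac1\pi\int\sum_j\log(1+|\lambda_j|^\alpha)\,d\omega.
$$
Weyl's inequality [15] states that $\sum_jf(|\lambda_j|)\le\sum_jf(\sigma_j)$ if $f$ is continuous and increasing on $[0,\infty)$ and $t\mapsto f(e^t)$ is convex. Applying it to $f(x)=\log(1+x^\alpha)$ completes the proof. ∎

If $\|\Phi\|_\infty<1$, letting $\alpha\to\infty$ recovers the small-gain theorem. We will use $\alpha=4$, together with
$$
\int_0^\infty\log\big(1+\sigma^4/\beta^4\big)\,2\beta\,d\beta=\pi\sigma^2.\tag{11}
$$

### 3.3 Controllers that create instability

A lower bound requires one controller that destabilizes the loop at all frequencies, and in all directions, where enough gain is available. We obtain it by aligning the controller with the plant and then rotating its phase rapidly.

**Lemma 4.** *Let $H$ be real rational and strictly proper, and let $\rho>0$. Then*
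$$
\sup_{Z\in\mathcal{RH}_2,\ \|Z\|_\infty\le\rho}\eta(H,Z)\ \ge\ \eta(H,0)+\frac1\pi\int\sum_j\log^+\big(\rho\,\sigma_j(H)\big)\,d\omega.
$$

*Proof.* Denote the supremum by $\eta_\rho$, and fix an admissible $Z$. The function $\operatorname{tr}(N_HZ)$ is stable and $O(s^{-2})$, so its integral vanishes. Applying Lemma 2 to $\eta[M_H+N_HZ]$ and to $\eta[M_H]$ gives
$$
\eta(H,Z)=\eta(H,0)+\frac1\pi\int\log|\det(I+HZ)|\,d\omega.\tag{12}
$$

Let $\lambda_j(\omega)$ be the eigenvalues of $HZ$ at $i\omega$. The function $\sum_j\log(1+|\lambda_j|)$ is integrable, even if $H$ has imaginary poles. For $0<\delta<1$ put
$$
\psi(z)=\frac1\delta\int_{1-\delta}^1\log|1+tz|\,dt,\qquad g(\omega,\zeta)=\sum_j\psi\big(\zeta\lambda_j(\omega)\big),\quad|\zeta|=1.
$$
The logarithmic potential of an interval is continuous. Hence $\psi$ is continuous on $\mathbb C$, and its behavior at $0$ and $\infty$ gives $|\psi(z)|\le C_\delta\log(1+|z|)$. It follows that $g\in L^1(\mathbb R;C(\mathbb T))$, where $\mathbb T$ is the unit circle.

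Let $\theta(s)=(1-s)/(1+s)$. The controllers $t\theta^kZ$ with $t\in[1-\delta,1]$ and $k\in\mathbb N$ are admissible. Averaging (12) over $t$ gives
$$
\eta_\rho\ge\eta(H,0)+\frac1\pi\int g\big(\omega,\theta(i\omega)^k\big)\,d\omega.
$$
As $k\to\infty$, the integral tends to $\int g_0\,d\omega$, where $g_0(\omega)$ is the mean of $g(\omega,\cdot)$ over $\mathbb T$. For functions of the form $f(\omega)\zeta^l$ with $f\in L^1$, this is the Riemann–Lebesgue lemma in the variable $\arg\theta(i\omega)$. It extends to $g$ because the Fejér means of $g$ in $\zeta$ converge in $L^1(\mathbb R;C(\mathbb T))$.

The mean of $\log|1+\zeta\lambda|$ over $\mathbb T$ is $\log^+|\lambda|$, so $g_0\ge\sum_j\log^+((1-\delta)|\lambda_j|)$. Letting $\delta\to0$, we find
$$
\eta_\rho\ge\eta(H,0)+\frac1\pi\int\sum_j\log^+|\lambda_j(HZ)|\,d\omega.\tag{13}
$$

It remains to choose $Z$. On $i\mathbb R$ let $W=H^*\big((HH^*)^{1/2}\big)^\dagger$, where $\dagger$ denotes the pseudoinverse. This is a measurable contraction with $HW=(HH^*)^{1/2}$. As a function of $\zeta=\theta(i\omega)$ it satisfies $W(\bar\zeta)=\overline{W(\zeta)}$. Its Fejér means $W_n$ are therefore contractive trigonometric polynomials of degree at most $n$ with real coefficients. They converge to $W$ almost everywhere. The controllers
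$$
Z_n=\rho\,\frac n{s+n}\,\theta^n\,W_n(\theta)
$$
are admissible, and the moduli of the eigenvalues of $HZ_n$ converge almost everywhere to the eigenvalues of $\rho(HH^*)^{1/2}$. Fatou's lemma applied to (13) proves the assertion. ∎

### 3.4 The equivalence

We can now prove the main result.

**Theorem 2.** *Let $G$ and $\widehat G$ be strictly proper real rational $p\times m$ matrices, and let $b_*$ be the optimal stability margin of $\widehat G$. With $\tau_*=1-\sqrt{1-b_*^2}$,*
$$
\frac{\tau_*}{1+8\log(1/\tau_*)}\;d(G,\widehat G)^2\ \le\ \mathcal I(G,\widehat G)\ \le\ 2\pi\,d(G,\widehat G)^2.
$$

*Proof.* Put $D=G_F-\widehat G_F$. If $\|T\|_\infty\le1/\beta$, then $\sigma_j(DT)\le\sigma_j(D)/\beta$. By (3) and Lemma 3,
$$
\mathcal E(\beta)\le\frac1\pi\int\sum_j\log\big(1+\sigma_j(D)^4/\beta^4\big)\,d\omega.\tag{14}
$$
Now (11) gives $\mathcal I(G,\widehat G)\le\int\|D\|_F^2\,d\omega=2\pi\,d(G,\widehat G)^2$.

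For the lower bound, fix a controller that stabilizes $\widehat G$ with margin $b$. Take $q$, $V$ and $U$ from Lemma 1, and put $\tau=1-q$ and $\ell=\log(1/\tau)$. The matrix $G_FV$ has full row rank on $\overline{\mathbb C_+}$. At infinity it agrees with $\widehat G_FV=J$. By (a), there are a strictly proper $H$ and a unit $Y$ with $Y(\infty)=I$ such that
$$
YG_F=H_FU,\qquad\widehat G_F=JU.\tag{15}
$$
We compare both $\mathcal I(G,\widehat G)$ and $d(G,\widehat G)$ with $d(H,0)$.

First, let $Z\in\mathcal{RH}_2$ with $\|Z\|_\infty\le\rho$, and put $T_Z=V\begin{bmatrix}I\\Z\end{bmatrix}$. Then $\widehat G_FT_Z=I$. Since $UU^*\succeq\tau I$, we have $\|T_Z\|_\infty^2\le(1+\rho^2)/\tau$. By (15), $\eta[G_FT_Z]=\eta(H,Z)$. For $0<x<1$, Lemma 4 with $\rho^2=(1-x)/x$ therefore gives
$$
\mathcal E(\sqrt{\tau x})\ge\eta(H,0)+\frac1{2\pi}\int\sum_j\log^+\Big(\frac{1-x}x\,\sigma_j(H)^2\Big)\,d\omega.
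$$
An elementary integration shows that $\int_0^1\log^+\big(\frac{1-x}x\sigma^2\big)\,dx=\log(1+\sigma^2)$. Using (7), we obtain
$$
\mathcal I(G,\widehat G)\ge\tau\int_0^1\mathcal E(\sqrt{\tau x})\,dx\ge\tau\,d(H,0)^2.\tag{16}
$$

Second, put $\Delta=UU^*-I$ on $i\mathbb R$. Then $\|\Delta\|\le q$ and $J\Delta J^*=0$. By (15), $YY^*=H_FUU^*H_F^*\succeq(1-q)I$ and
$$
YY^*-I=H_F\Delta H_F^*=(H_F-J)\Delta H_F^*+J\Delta(H_F-J)^*.
$$
Hence $\|YY^*-I\|_2\le2q\,d(H,0)$, and (6) gives $\|Y-I\|_2\le2\sqrt{\ell-q}\;d(H,0)$. From
$$
G_F-\widehat G_F=(H_F-J)U-(Y-I)G_F
$$
we conclude that
$$
d(G,\widehat G)\le\big(\sqrt{1+q}+2\sqrt{\ell-q}\big)\,d(H,0).
$$
Since $\ell-q=\ell-1+e^{-\ell}\le\ell^2/2$ and $1+q\le2$, the square of this factor satisfies
$$
1+q+4(\ell-q)+4\sqrt{(1+q)(\ell-q)}\le1+8\ell.
$$
Together with (16), this gives $\mathcal I(G,\widehat G)\ge c(b)\,d(G,\widehat G)^2$. Let $b\to b_*$. ∎

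For a fixed model $\widehat G$, a sequence of plants of arbitrary orders thus converges to $\widehat G$ in the $\mathcal H_2$-gap exactly when $\mathcal I(G_k,\widehat G)\to0$. The lower constant is computable from the model alone. By the formula of Glover and McFarlane [9], $1-\tau_*$ is the largest Hankel singular value of $\widehat G_F$.

The definition of $d$ uses left factors, whereas $\mathcal I$ refers to no factorization. This allows a comparison with the $\mathcal H_2$-gap formed from normalized right-coprime factors, $d_r(G,\widehat G)=d(G^T,\widehat G^T)$.

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$
\frac{c(b_*)}{2\pi}\,d(G,\widehat G)^2\le d_r(G,\widehat G)^2\le\frac{2\pi}{c(b_*)}\,d(G,\widehat G)^2.
$$

*Proof.* The matrix in (1) is a nontrivial idempotent, so it has the same norm as its complement
$$
\begin{bmatrix}-\widehat G\\I\end{bmatrix}(I+K\widehat G)^{-1}[-K,I].
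$$
Transposing the complement shows that $b(\widehat G^T,K^T)=b(\widehat G,K)$, as is well known [8]. Transposition also preserves closed-loop poles. Hence it preserves $b_*$ and $\mathcal I$, and we apply Theorem 2 to both pairs. ∎

## 4 Examples

Three families of scalar systems show how sharp Theorem 2 is. In the first two we take $\widehat G=0$, so that $b_*=1$ and the theorem reads $d^2\le\mathcal I\le2\pi d^2$.

### 4.1 A diffusive system: the constant $2\pi$ is optimal

For $h,\varepsilon>0$, let $G=\varepsilon g$ with
$$
g(s)=\sum_{j=1}^n\frac{e^{jh/2}}{s+e^{jh}}.
$$
Up to a factor, $g$ approximates $s^{-1/2}$ on a wide frequency band when $h$ is small and $nh$ is large.

For each $t>0$, the constant gain $K=-1/G(t)$ places a closed-loop pole at $t$. Its squared margin for $\widehat G=0$ is $G(t)^2/(1+G(t)^2)$. Thus $\mathcal E(\beta)\ge2t$ whenever $\beta^2$ is at most this number, and
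$$
\mathcal I(G,0)\ge2\int_0^\infty\frac{G(t)^2}{1+G(t)^2}\,dt.
$$
By (7), $d(G,0)^2\le\varepsilon^2\|g\|_2^2$. With $u_{jl}=(j-l)h/2$, it follows that
$$
\liminf_{\varepsilon\to0}\frac{\mathcal I(G,0)}{d(G,0)^2}\ge\frac{2\int_0^\infty g(t)^2\,dt}{\|g\|_2^2}
=\frac{4\sum_{j,l}u_{jl}/\sinh u_{jl}}{\sum_{j,l}1/\cosh u_{jl}},
$$
where $u/\sinh u=1$ at $u=0$. Let $n\to\infty$ and then $h\to0$. The quotient tends to
$$
4\int_{\mathbb R}\frac{u\,du}{\sinh u}\Big/\int_{\mathbb R}\frac{du}{\cosh u}=\frac{4\cdot\pi^2/2}{\pi}=2\pi.
$$

### 4.2 A weakly coupled unstable mode: $c(1)=1$ is optimal

Let $G=\varepsilon/(s-1)$ with $0<\varepsilon\le1$. Then
$$
G_F=\frac{[s-1,\ \varepsilon]}{s+\sqrt{1+\varepsilon^2}},\qquad d(G,0)^2=1+\sqrt{1+\varepsilon^2}.
$$
A controller of margin at least $\beta$ for $\widehat G=0$ is stable and satisfies $\|K\|_\infty\le1/\beta$. If $\beta>\varepsilon$, Rouché's theorem shows that $s-1+\varepsilon K(s)$ has exactly one zero in $\mathbb C_+$, and this zero lies within $\varepsilon/\beta$ of $1$. So $\mathcal E(\beta)\to2$ as $\varepsilon\to0$, for each $\beta\in(0,1]$.

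Since $\|G_F(i\omega)-J\|\le3/|\omega|$, (14) gives $\mathcal E(\beta)\le C/\beta$ with $C$ independent of $\varepsilon$. By dominated convergence, $\mathcal I(G,0)/d(G,0)^2\to1$.

### 4.3 A nonminimum-phase filter: the logarithm is necessary

Fix $b\in(0,1)$ and put $k=\sqrt{b^{-2}-1}$. Let $B_n$ be the Butterworth filter, which is stable and satisfies $|B_n(i\omega)|^2=1/(1+\omega^{2n})$. For $\varepsilon>0$ take
$$
G=0,\qquad\widehat G(s)=k\,\frac{s-\varepsilon}{s+\varepsilon}\,B_n(s).
$$
The controller $K=0$ corresponds to $T=[\widehat M^{-1},0]^T$ and has margin $b$. The factor $\widehat M$ is a unit determined by $|\widehat G(i\omega)|$, so it does not depend on $\varepsilon$, and $|\widehat M(0)|=b$. Since $\widehat N(\varepsilon)=0$, every stable right inverse of $\widehat G_F$ has norm at least $1/|\widehat M(\varepsilon)|$. Hence $b\le b_*\le|\widehat M(\varepsilon)|$, and $b_*\to b$ as $\varepsilon\to0$.

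By Lemma 1, every stabilizing controller corresponds to $T+\widehat RZ$ for some $Z\in\mathcal{RH}_\infty$, where $\widehat R=[-\widehat N,\widehat M]^T$. If its margin is at least $\beta$, then $\beta\le b_*$ and
$$
\|Z\|_\infty\le\frac1\beta+\frac1b\le\frac{1+b_*/b}\beta.
$$
Moreover, $G_F(T+\widehat RZ)=\widehat M^{-1}(1-\widehat M\widehat NZ)$. Lemma 3 with (11), and formula (7), give
$$
\mathcal I(0,\widehat G)\le\Big(1+\frac{b_*}b\Big)^2\int\frac{|\widehat G|^2}{(1+|\widehat G|^2)^2}\,d\omega,\qquad
d(0,\widehat G)^2=\frac1{2\pi}\int\log(1+|\widehat G|^2)\,d\omega.
$$
Let $n\to\infty$, choosing $\varepsilon=\varepsilon_n$ so small that $b_*\to b$. By dominated convergence,
$$
\limsup_{n\to\infty}\frac{\mathcal I(0,\widehat G)}{d(0,\widehat G)^2}\le\frac{8\pi b^2(1-b^2)}{\log b^{-2}}\le16\pi\,\frac{b^2}{1+\log b^{-2}}.
$$
On the other hand, $1-\sqrt{1-b^2}\ge b^2/2$ implies
$$
c(b)\ge\frac1{16}\,\frac{b^2}{1+\log b^{-2}}.
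$$
The dependence on $b_*$ in Theorem 2, including the logarithm, is therefore optimal up to an absolute factor.

## 5 Conclusion

For strictly proper real rational systems, the $\mathcal H_2$-gap bounds the total growth rate of the unstable modes that a controller designed for the model can produce with the plant. The optimal constant is determined by the usual coprime stability margin. Conversely, the squared gap is recovered, up to a factor that depends only on the optimal margin of the model, by integrating the worst such growth rate over all squared margins. Reducing a model in the $\mathcal H_2$-gap therefore controls a closed-loop quantity. The converse uses controllers of unbounded order, and we have not determined how much of it remains when the controller order is limited to that of the model.
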